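# Nearly Instance-Optimal Detection of Infections in Arbitrary Weighted Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—An operator polls some of the $n$ nodes of a network and receives unreliable reports of sickness. How early can one such snapshot reveal that an infection is spreading? We study this question for susceptible-infected epidemics on every finite network, with arbitrary known transmission rates. Reports have independent errors, known error rates, and likelihood ratios at most $\kappa$. We give a polynomial-time algorithm that scans one weighted window per node. Suppose that some test, even one that is told the source and has unlimited computing power, distinguishes the epidemic at age $t$ from background sickness. Then our algorithm does so with nearly the same advantage at age $(1+\epsilon)t$, polling at an $O(\kappa\log n)$ times higher rate. The implied constant depends only on $\epsilon$ and on the tolerated loss of advantage. The logarithm is necessary against this benchmark. Unknown additional edges never reduce the algorithm's guaranteed power. When all nodes report alike, a variant is also nearly optimal against a random sickness of equal expected size, for outbreaks up to the scale at which counting reports becomes informative.**

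## I. Introduction

A spreading infection and a collection of unrelated failures can produce similar symptoms at each node. When the symptoms are noisy, the two can be told apart only by combining reports across the network. The practical question is how long the infection must spread, or how many nodes must be polled, before this becomes possible.

Milling, Caramanis, Mannor and Shakkottai [1] addressed this question for networks with unequal transmission rates. Their Ball Density Algorithm searches for a ball, in the weighted graph distance, with a high density of reports. Its analysis assumes that the weights are uniformly bounded, that the epidemic contains a ball whose radius grows linearly in time, and that ball volumes are well behaved.

As they point out, distance ignores the number of paths joining two nodes. More fundamentally, an epidemic has exponentially many possible shapes, and the likelihood ratio averages over all of them. A test that exploits this detailed structure might succeed long before any simple density test does. This paper shows that, for reports with bounded likelihood ratios, this does not happen on any network, provided that balls are replaced by suitable weighted windows.

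### A. Related Work

The problem of testing an epidemic against a random sickness was developed in [2], [3]. Meirom et al. [4], [5] gave local tests for very noisy reports, and Khim and Loh [6] gave permutation tests based on graph symmetries. Sridhar and Poor [7] obtained optimal sequential source estimators for deterministic cascades on lattices and regular trees. Sridhar, Routtenberg and Poor [8] treated heterogeneous stochastic cascades on bounded-degree graphs, using essentially the polling model adopted here. Their procedure also uses an inner ball, and they leave optimal procedures open. To our knowledge, no earlier work gives matching upper and lower bounds for detection on a general weighted network.

The closest optimality results concern scan statistics. Arias-Castro, Candès and Durand [9] show that scans are minimax up to logarithmic factors for several geometric classes of clusters, including growth models with a limit shape. See also [10], [11]. For other families of planted sets, efficient tests are conjecturally far from optimal [12].

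Our proofs use several established ideas. The lower bound is a truncated second moment argument, as is standard in this literature. Ghost fields come from percolation theory [13]. Vanneuville [14] bounds pivotal probabilities by conditioning on avoiding the ghost and applying the Harris inequality, and we use that step. Aldous [15] studies passage times on general weighted graphs through martingales. Our windows are minimum-norm points of zonoid trimmed regions [16], computed by the quadratic program of a linear one-class support vector machine [17].

### B. Main Contributions and Discussion

We attach to each node a *window*, which is a trimmed average of the epidemics started there. The windows define a random time $\sigma$, the first time at which the infection has a prescribed overlap with one of them. We prove that this time governs detection.

- From time $\sigma$ onward, a scan over the $n$ windows detects the epidemic (Theorem 1).
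- If the polling rate is lowered by a factor $O(\kappa\log n)$, no test has advantage much above $P(\sigma\le(1+\epsilon)t)$ at age $t$ (Theorem 2).

Together these give the main result, Theorem 3. It requires no bound on degrees or rates, no symmetry of the rates, and no speed or spread condition. The algorithm knows neither the source nor the age. Sections IV and V treat a size-matched random sickness and missing edges. Section VI shows that the logarithm cannot be removed, and that balls cannot replace windows.

The main difficulty is the lower bound, which needs an exponential moment for the overlap of two independent epidemics. Direct martingale bounds accumulate an error at each transmission along a path. Lemma 3 avoids this. It uses the log-concavity of exponential delays to bound the total squared influence of all possible next infections, with no dependence on the graph.

Our reporting model differs from that of [1], where the number of false positives is proportional to the number of true reports. Here false positives occur independently at known rates. The results are strongest when $\kappa$ is bounded, that is, when a single report is weak evidence.

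## II. Model and Algorithm

### A. The Infection Process

Let $V$ be a set of $n\ge2$ nodes. Each ordered pair of distinct nodes has a rate $\lambda_{uv}\ge0$, and is an edge if its rate is positive. The weights of [1] are $1/\lambda_{uv}$. Edges carry independent exponential delays $\xi_{uv}$ with these rates. Let $T(A,v)$ be the least total delay of a path from the set $A$ to $v$. The epidemic started from $A$ is
$$S_t=\{v:T(A,v)\le t\}.$$
We write $P_A$ and $E_A$ for its law and expectation, and identify a node with its singleton.

This is the susceptible-infected model. It is a Markov chain in which, from state $A$, a node $v\notin A$ becomes infected at rate
$$h_v(A)=\sum_{u\in A}\lambda_{uv}.$$
Undirected networks correspond to symmetric rates. The epidemic to be detected starts from a single source $o$ and is observed at age $t>0$.

### B. The Reporting Process

Each node is polled independently with probability $\rho\in(0,1]$. A polled node $u$ independently answers "sick" with probability $p_u\in(0,1)$ if it is not infected, and with probability $q_u\in(0,1)$ if it is. The observation $Y_u$ is "sick", "well" or "not polled". Under the null hypothesis $Q$ there is no epidemic, so every sick answer is due to independent background sickness.

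The likelihood ratio $\ell_u$ of these three observations equals $q_u/p_u$, $(1-q_u)/(1-p_u)$ and $1$, respectively. Let $\kappa\ge1$ bound all these values, and set
$$Z_u=\ell_u(Y_u)-1,\qquad \chi_u=\frac{(q_u-p_u)^2}{p_u(1-p_u)}.$$
Then $-1\le Z_u\le\kappa-1$ and $\chi_u<\kappa$. Moreover,
$$\begin{aligned}
&u\text{ not infected:}&& EZ_u=0,&& EZ_u^2=\rho\chi_u,\\
&u\text{ infected:}&& EZ_u=\rho\chi_u,&& EZ_u^2\le\kappa\rho\chi_u .
\end{aligned}\tag{1}$$
We identify sets with their indicator vectors and write
$$\langle x,y\rangle=\sum_u\chi_ux(u)y(u),\qquad \|x\|^2=\langle x,x\rangle .$$

The *size* of a test is its probability of declaring an epidemic under $Q$. Its *power* is that probability under the epidemic. Our benchmark is
$$\mathrm{Adv}(o,t,\rho)=\max_{\text{tests}}\,(\text{power}-\text{size}).$$
The maximizing test may depend on the network, the source and the age.

### C. Windows

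Fix a tolerance $\delta\in(0,1/2)$ and a level $k\ge\kappa$.

*Definition 1:* A *window system* of level $k$ assigns to each node $v$ a vector $\mu_v\in[0,1]^V$ and a time $\tau_v\in[0,\infty]$ such that:

- (W1) $\|\mu_v\|^2\le4k$.
- (W2) If $\tau_v<\infty$, then $P_v(\langle\mu_v,S_{\tau_v}\rangle\ge k)\ge1-\delta$.
- (W3) For all $s<\tau_v$ and $B\subseteq V$, we have $P_v(\langle B,S_s\rangle\le2\langle B,\mu_v\rangle)\ge\delta/8$.

The *filling time* of an epidemic is
$$\sigma=\inf\{t:\max_v\langle\mu_v,S_t\rangle\ge k\}.$$

Property (W2) says that an epidemic from $v$ usually fills the window of $v$ by time $\tau_v$. Property (W3) says that, before this time, the window accounts for the epidemic's overlap with any set, with probability bounded below. The ordinary mean of $S_s$ would not serve, since rare large outbreaks may dominate it.

*Lemma 1:* Every network has a window system of level $k$. A randomized procedure finds one with probability at least $1-1/n$, in time polynomial in the input size and $1/\delta$.

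*Proof:* Fix $v$ and simulate $M$ independent epidemics $S^1,\dots,S^M$ from it. Let $x(s)$ minimize $\|x\|^2$ over
$$K(s)=\Big\{\sum_iw_iS^i_s:\ \sum_iw_i=1,\ 0\le w_i\le\frac2{\delta M}\Big\}.$$
Let $\tau_v$ be the first time at which $\|x(s)\|^2\ge k$, and put $\mu_v=x(\tau_v)$. If there is no such time, put $\tau_v=\infty$ and use the final infected sets to define $\mu_v$.

Initially $\|x(0)\|^2=\chi_v<k$. Almost surely the simulations gain one node at a time, and each gain raises the minimum norm by at most $\max_u\sqrt{\chi_u}\le\sqrt k$. This proves (W1).

Suppose $\tau_v<\infty$. First-order optimality gives $\langle\mu_v,x\rangle\ge\|\mu_v\|^2\ge k$ for every $x\in K(\tau_v)$. If at least $\delta M/2$ simulations had $\langle\mu_v,S^i_{\tau_v}\rangle<k$, their average would lie in $K(\tau_v)$ and violate this inequality. So the event in (W2) has empirical frequency at least $1-\delta/2$.

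Next write $\mu_v=\sum_iw_iS^i_{\tau_v}$. By Markov's inequality, the simulations with $\langle B,S^i_{\tau_v}\rangle\le2\langle B,\mu_v\rangle$ have total weight at least $1/2$. There are therefore at least $\delta M/4$ of them. Since infected sets increase, the event in (W3) has empirical frequency at least $\delta/4$ for every $s<\tau_v$.

It remains to pass from frequencies to probabilities. Both events have the form $\{\sum_{u\in S_s}c_u\ge c\}$, with real $c_u,c$ and $s\ge0$. As $s$ varies, $M$ trajectories pass through at most $Mn+1$ configurations. For each configuration, half-spaces in $\mathbb R^n$ select at most $(M+1)^{n+1}$ subsets of the trajectories. By the Vapnik–Chervonenkis inequality [18, Thm. 12.5], all frequencies are within $\delta/8$ of their probabilities, except with probability at most
$$8(Mn+1)(M+1)^{n+1}e^{-M\delta^2/2048}.$$
This is at most $n^{-2}$ for a suitable $M=O(n\delta^{-2}\log(n/\delta))$. A union bound over $v$ gives (W2) and (W3).

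For each $v$, the procedure solves at most $Mn+1$ convex quadratic programs. Each takes polynomial time for rational input [19]. ∎

### D. Algorithm

The algorithm compares the evidence in each window with a common threshold. It does not use the times $\tau_v$, which appear only in the analysis.

**Algorithm 1** Window Density Algorithm

**Input:** rates $\lambda$; reporting parameters $p,q,\rho$; observations $Y$
**Parameter:** tolerance $\delta$

1. Set $k=300\kappa\rho^{-1}\log n$ and compute a window system of level $k$.
2. If $\sum_u\mu_v(u)Z_u\ge\rho k/2$ for some $v$, return **Epidemic**.
3. Otherwise, return **Random Sickness**.

Step 1 can be performed before any data arrive. All guarantees below hold whenever this step succeeds, simultaneously for all sources and ages.

## III. Fundamental Problem and Main Results

We first analyze the algorithm, then bound the performance of every test, and finally compare the two.

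*Lemma 2:* Let $\rho k=300\kappa\log n$, and let $c\in[-1,1]^V$ satisfy $\|c\|^2\le4k$. Suppose the $Z_u$ are independent, each having one of the two laws in (1) or a mixture of them. Then $\sum_uc(u)Z_u$ deviates from its mean by at least $\rho k/4$ in a given direction with probability at most $n^{-2}$.

*Proof:* The variance is at most $4\kappa\rho k$, and each centered summand has absolute value at most $\kappa$. Bernstein's inequality [20] bounds the probability by
$$\exp\Big(-\frac{(\rho k/4)^2}{8\kappa\rho k+\kappa\rho k/6}\Big)\le\exp\Big(-\frac{\rho k}{150\kappa}\Big)=n^{-2}.\qquad∎$$

*Theorem 1:* Algorithm 1 has size at most $1/n$. Given any infected set $S$ with $\max_v\langle\mu_v,S\rangle\ge k$, it declares an epidemic with probability at least $1-n^{-2}$. In particular, its power at age $t$ is at least $P_o(\sigma\le t)-n^{-2}$.

*Proof:* Under $Q$, each of the $n$ statistics has mean zero. Given $S$, the statistic of $v$ has mean $\rho\langle\mu_v,S\rangle$, which is at least $\rho k$ for some $v$. Apply (W1) and Lemma 2, with a union bound in the first case. ∎

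For the converse, we measure the growth of the epidemic by how soon it reaches an auxiliary node. Given $f:V\to[0,\infty)$, add a *ghost* node $g$, with an edge of rate $f(u)$ from each $u$ and no outgoing edges. Write $f(A)=\sum_{u\in A}f(u)$, and define
$$\Psi(A,s)=-\log P\big(T(A,g)>s\big)=-\log E_A\exp\Big(-\int_0^sf(S_y)\,dy\Big).$$
For $v\in V\setminus A$, put
$$D_v=\Psi(A\cup\{v\},s)-\Psi(A,s),\qquad m_v=1-e^{-D_v}.$$
These nonnegative quantities depend on $A$ and $s$. The backward equation of the chain gives
$$\partial_s\Psi(A,s)=f(A)+\sum_{v\in V\setminus A}h_v(A)\,m_v.\tag{2}$$

The next lemma is the key estimate. It uses two classical facts. By the Harris inequality [20], increasing events in independent real random variables are positively correlated. By Prékopa's theorem [21], a marginal of a log-concave function is log-concave.

*Lemma 3:* Let $A\subseteq V$ be nonempty, $s\ge0$, and $\Delta,L>0$. Let $U\subseteq V\setminus A$ satisfy $\Psi(v,s+\Delta)\le L$ for every $v\in U$. Then $D_v\le L$ for every $v\in U$, and
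$$\sum_{v\in U}h_v(A)\,m_v^2\le\frac{2L}{\Delta}\,\Psi(A,s).$$

*Proof:* Let $\nu$ be the law of the delays conditioned on the event $\mathcal C=\{T(A,g)>s\}$. Write $T_v=T(v,g)$, so that $m_v=\nu(T_v\le s)$. We bound $E_\nu(s-T_v)_+$ from below for each $v$, and then bound a weighted sum of these quantities from above.

Fix $v\in U$ and let $\Lambda(x)=-\log\nu(T_v>x)$. The events $\mathcal C$ and $\{T_v>x\}$ are increasing in the delays. The Harris inequality therefore gives
$$\Lambda(x)\le\Psi(v,x)\le L\qquad(0\le x\le s+\Delta).$$
In particular $D_v=\Lambda(s)\le L$.

The set of pairs $(\xi,x)$ with $\xi\ge0$, $T(A,g)>s$ and $T_v>x$ is convex, because each path imposes a linear inequality. The joint density of the delays is log-concave. By Prékopa's theorem, $\Lambda$ is convex. Hence, for $0\le x\le s$,
$$\Lambda(s)-\Lambda(x)\le(s-x)\frac{\Lambda(s+\Delta)-\Lambda(s)}{\Delta}\le(s-x)\frac L\Delta .$$
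The function $1-e^{-y}$ is 1-Lipschitz on $[0,\infty)$, so
$$\nu(T_v\le x)\ge m_v-(s-x)L/\Delta .$$
The left side vanishes at $x=0$, which shows that $m_v\Delta/L\le s$. Integrating over $x\in[s-m_v\Delta/L,\,s]$ gives
$$E_\nu(s-T_v)_+\ge\frac{\Delta}{2L}\,m_v^2.\tag{3}$$

For $v\in V\setminus A$, let $T_v'$ be the least delay from $v$ to $g$ along paths avoiding $A$. On $\mathcal C$, every path to $g$ through $A$ has delay greater than $s$. Thus $(s-T_v)_+=(s-T_v')_+$ on $\mathcal C$. Define
$$X=sf(A)+\sum_{v\in V\setminus A}h_v(A)\,(s-T_v')_+ .$$
Consider the last node of $A$ on a path to $g$. This shows that $\mathcal C$ occurs exactly when $\xi_{ug}>s$ and $\xi_{uv}>s-T_v'$ for all $u\in A$ and $v\in V\setminus A$. These delays are exponential and independent of the family $T'$, so $P(\mathcal C\mid T')=e^{-X}$. Therefore
$$E_\nu e^X=\frac{E[e^X\mathbf 1_{\mathcal C}]}{P(\mathcal C)}=e^{\Psi(A,s)}.$$
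Jensen's inequality gives $E_\nu X\le\Psi(A,s)$. Combining this with (3) proves the lemma. ∎

Now fix a window system of level $k$, a source $o$, an age $t>0$, and $\epsilon\in(0,1]$. Call a node $v$ *early* if
$$T(o,v)+\tau_v\le(1+\epsilon)t .$$
Let $\mathcal N$ be the event that no node is early, and set
$$L=\log\frac{8e}{\delta},\qquad b=\frac{\epsilon}{8L}\,e^{-36L^2/\epsilon}.\tag{4}$$

*Lemma 4:* If $B\subseteq V$ satisfies $\max_v\langle\mu_v,B\rangle\le k$, then
$$E_o\Big[\exp\Big(\frac bk\langle B,S_t\rangle\Big);\ \mathcal N\Big]\le e .$$

*Proof:* Take $f(u)=\chi_u\mathbf 1_B(u)/(4kt)$. Suppose that $s<\tau_v$ and $s\le2t$. By (W3), an epidemic from $v$ satisfies $f(S_s)\le1/(2t)$ with probability at least $\delta/8$. On that event $\int_0^sf(S_y)\,dy\le1$. Consequently,
$$\Psi(v,s)\le L\qquad\text{whenever }s<\tau_v\text{ and }s\le2t.\tag{5}$$

We may assume $\tau_o>(1+\epsilon)t$, since otherwise $\mathcal N$ is empty. Put $\Delta=\epsilon t/2$ and $H=t+\Delta$. For $0\le x\le H$, define
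$$\Phi_x=\int_0^xf(S_y)\,dy+\Psi(S_x,H-x),\qquad a(x)=\frac1L\,e^{-12L^2x/\Delta}.$$
Let $F_x=e^{a(x)\Phi_x}$ until an early node is infected, and $F_x=0$ from then on. We show that $F$ is a supermartingale.

Consider a time $x$ at which $F_x>0$, and write $A=S_x$ and $s=H-x$. The nodes that would not be early if infected at this time form the set
$$U=\{v\in V\setminus A:\ \tau_v>s+\Delta\}.$$
Since $s+\Delta\le2t$, inequality (5) shows that Lemma 3 applies to $U$.

By (2), $\Phi$ decreases between infections at rate $\sum_{v\notin A}h_vm_v$. It increases by $D_v$ when $v$ is infected. Infection of a node outside $U$ sends $F$ to zero. Dropping the nonpositive terms from nodes outside $U$, the drift of $F$ divided by $F_x$ is at most
$$a'\Phi_x+\sum_{v\in U}h_v\big(e^{aD_v}-1-am_v\big).\tag{6}$$

For $v\in U$ we have $D_v\le L$ and $aD_v\le1$. The inequality $1-e^{-D}\ge D/(1+D)$, together with $L\ge1$, gives
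$$D_v-m_v\le D_vm_v,\qquad D_v\le2Lm_v .$$
Using $e^y\le1+y+y^2$ on $[0,1]$ and $a\le1/L$, we obtain
$$e^{aD_v}-1-am_v\le a(D_v-m_v)+a^2D_v^2\le6aLm_v^2 .$$
By Lemma 3 and $\Psi(A,s)\le\Phi_x$, expression (6) is at most
$$\Big(a'+\frac{12L^2}{\Delta}\,a\Big)\Phi_x=0 .$$
The chain has finitely many states and $F$ is bounded, so Dynkin's formula and (5) yield
$$E_oF_H\le F_0=e^{\Psi(o,H)/L}\le e .$$

Finally, $H/\Delta\le3/\epsilon$, and
$$\Phi_H\ge\Delta f(S_t)=\frac{\epsilon}{8k}\langle B,S_t\rangle .$$
Thus $F_H\ge\exp(b\langle B,S_t\rangle/k)$ on $\mathcal N$. ∎

*Theorem 2:* Consider any network and any window system of level $k$. If the polling rate $\rho'$ satisfies $\rho'k\le b\delta^2$, then
$$\mathrm{Adv}(o,t,\rho')\le P_o\big(\sigma\le(1+\epsilon)t\big)+2\delta .$$
The same bound holds when the infected set is any random set $S$ that can be coupled with the epidemic so that $S\subseteq S_t$.

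*Proof:* We prove the second statement. Let $\mathcal E=\mathcal N\cap\{\sigma>t\}$.

If there is an early node, let $v$ be the first one to be infected. Its infection time is a stopping time. By the strong Markov property and monotonicity in the initial set, the infected set $\tau_v$ time units later stochastically dominates $S_{\tau_v}$ under $P_v$. By (W2), we then have $\sigma\le(1+\epsilon)t$ with conditional probability at least $1-\delta$. Hence
$$P_o(\mathcal E^c)\le P_o\big(\sigma\le(1+\epsilon)t\big)+\delta.\tag{7}$$

Define the restricted likelihood ratio
$$R(Y)=E_o\Big[\prod_{u\in S}\ell_u(Y_u);\ \mathcal E\Big],$$
where the expectation is over the infection only. Its mean under $Q$ is $P_o(\mathcal E)$. Let tildes denote an independent copy of the infection. By (1),
$$\begin{aligned}
\mathrm{Var}_Q R&=E\Big[\prod_{u\in S\cap\tilde S}(1+\rho'\chi_u)-1;\ \mathcal E\cap\tilde{\mathcal E}\Big]\\
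&\le E\Big[e^{\rho'\langle\tilde S_t,S_t\rangle}-1;\ \mathcal N\cap\{\tilde\sigma>t\}\Big].
\end{aligned}$$

Condition on the second copy. When $\tilde\sigma>t$, the set $B=\tilde S_t$ satisfies the hypothesis of Lemma 4. Put $\theta=\rho'k/b\le\delta^2$. Convexity gives $e^{\theta y}-1\le\theta(e^y-1)$, so Lemma 4 implies $\mathrm{Var}_QR\le e\delta^2$.

Any test $\varphi(Y)\in[0,1]$ therefore has power at most
$$P_o(\mathcal E^c)+E_Q[R\varphi]\le P_o(\mathcal E^c)+E_Q\varphi+\tfrac12\sqrt{\mathrm{Var}_QR}.$$
The last term is less than $\delta$. Together with (7), this proves the theorem. ∎

Theorems 1 and 2 involve the same filling time. Eliminating it gives the main result.

*Theorem 3:* For $\epsilon\in(0,1]$ and $\delta\in(0,1/2)$, let
$$C=\frac{300}{b\delta^2}=\exp\Big(O\big(\epsilon^{-1}\log^2(1/\delta)\big)\Big),\qquad \rho'=\frac{\rho}{C\kappa\log n}.$$
On every network, Algorithm 1 with polling rate $\rho$ runs in polynomial time and has size at most $1/n$. For every source $o$ and every $t>0$, its power at any age at least $(1+\epsilon)t$ is at least
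$$\mathrm{Adv}(o,t,\rho')-2\delta-n^{-2}.$$

*Proof:* The running time follows from Lemma 1. The level used by the algorithm satisfies $\rho'k=b\delta^2$. Apply Theorems 1 and 2 to its window system. ∎

The inequality holds for each source and age, so it can be averaged over any prior on them. The algorithm does not depend on $\epsilon$. For fixed $\delta$ and $\kappa$, taking $\epsilon=1/\log\log n$ shows that it matches every test at age $(1+o(1))t$, with a polylogarithmic increase in polling.

## IV. Random Sickness of Equal Size

In [1], the random sickness is given the same expected size as the epidemic, so that counting reports cannot decide the question. We now treat this null hypothesis.

Assume that all nodes have the same parameters $p\ne q$, and write $\chi$ for the common value of $\chi_u$. Under $Q_\pi$, each node is independently sick with probability $\pi$, and sick nodes answer as infected nodes do. Let $\mathrm{Adv}^{=}(o,t,\rho)$ be the optimal advantage against $Q_\pi$ when $\pi=E_o|S_t|/n$.

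In analogy with the relative algorithm of [1], the *Relative Window Density Algorithm* replaces $\mu_v(u)$ in Step 2 by $\mu_v(u)-\bar\mu_v$, where $\bar\mu_v=\frac1n\sum_u\mu_v(u)$.

*Theorem 4:* The Relative Window Density Algorithm has size at most $1/n$ under every $Q_\pi$. Let $\rho'$ be as in Theorem 3, and suppose that
$$E_o|S_{(1+\epsilon)t}|\le\frac\delta8\sqrt{\frac{nk}{\chi}}.\tag{8}$$
Then its power at age $(1+\epsilon)t$ is at least $\mathrm{Adv}^{=}(o,t,\rho')-4\delta-n^{-2}$.

*Proof:* Centering does not increase the norm of a window, and it keeps the entries in $[-1,1]$. Under $Q_\pi$, each centered statistic has mean zero. Lemma 2 gives the bound on the size.

Write $S=S_{(1+\epsilon)t}$. By (8) and Markov's inequality, $|S|\le\frac18\sqrt{nk/\chi}$ except with probability $\delta$. By Cauchy–Schwarz and (W1), $\bar\mu_v\le2\sqrt{k/(\chi n)}$. Outside the exceptional event, $\chi\bar\mu_v|S|\le k/4$ for all $v$. If also $\sigma\le(1+\epsilon)t$, some centered statistic has conditional mean
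$$\rho\big(\langle\mu_v,S\rangle-\chi\bar\mu_v|S|\big)\ge3\rho k/4 .$$
By Lemma 2 and Theorem 2, the power is at least $\mathrm{Adv}(o,t,\rho')-3\delta-n^{-2}$.

It remains to compare the two null hypotheses at polling rate $\rho'$. The chi-squared divergence of $Q_\pi$ from $Q$ is
$$(1+\rho'\chi\pi^2)^n-1\le e^{\delta^2/64}-1,$$
by (8) and $\rho'k\le1$. Their total variation distance is therefore at most $\delta$. Hence $\mathrm{Adv}^{=}\le\mathrm{Adv}+\delta$. ∎

For fixed $\delta$, condition (8) allows outbreaks of expected size up to order $\sqrt{n\log n/(\rho\chi)}$. When $\kappa$ is bounded, the total count of reports becomes informative against $Q$ at size $\sqrt{n/(\rho\chi)}$. Theorem 4 thus covers the range of expected sizes below this scale.

## V. Missing Edges

Suppose that the epidemic spreads with rates $\lambda$, while the algorithm is given rates $\hat\lambda$. A missing edge has $\hat\lambda_{uv}=0<\lambda_{uv}$. The guarantees in [1] require missing edges to be short or few. Against the null hypothesis $Q$, neither restriction is needed.

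*Theorem 5:* Run Algorithm 1 with rates $\hat\lambda$, and let $\rho'$ be as in Theorem 3. Its size is at most $1/n$, and the following hold.

(a) If $\lambda\ge\hat\lambda$ entrywise, its power at age $(1+\epsilon)t$ is at least $\mathrm{Adv}_{\hat\lambda}(o,t,\rho')-2\delta-n^{-2}$.

(b) If $\hat\lambda/\gamma\le\lambda\le\gamma\hat\lambda$ for some $\gamma\ge1$, its power at age $\gamma^2(1+\epsilon)t$ is at least $\mathrm{Adv}_{\lambda}(o,t,\rho')-2\delta-n^{-2}$.

*Proof:* The null hypothesis does not involve the rates. Couple the true epidemic $S$ and the modeled epidemic $\hat S$ by dividing the same standard exponential variables by their respective rates.

In case (a), $S_x\supseteq\hat S_x$ for all $x$. Theorem 1 applies to every set that fills a window, so the claim follows from Theorem 2 for $\hat\lambda$.

In case (b), $S_t\subseteq\hat S_{\gamma t}$ and $\hat S_{\gamma(1+\epsilon)t}\subseteq S_{\gamma^2(1+\epsilon)t}$. Apply the second statement of Theorem 2 to the first inclusion, and Theorem 1 to the second. ∎

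The known network is itself one of its possible completions. No test at age $t$ and polling rate $\rho'$ can therefore guarantee an advantage above $\mathrm{Adv}_{\hat\lambda}(o,t,\rho')$ over all completions. Part (a) is thus a minimax guarantee, up to the factors in Theorem 3.

## VI. Examples

In both examples $p_u=1/4$ and $q_u=1/2$, so $\kappa=2$ and $\chi_u=1/3$. A clique of $K$ nodes with unit rates is fully infected in expected time
$$\sum_{j=1}^{K-1}\frac1{j(K-j)}=O\Big(\frac{\log K}K\Big).$$
Once it is infected, counting its sick answers gives advantage tending to one whenever $\rho'K\to\infty$.

### A. The Logarithmic Factor

*Proposition 1:* In Theorem 3, $\log n$ cannot be replaced by a function that is $o(\log n)$, for any test that does not know the source.

*Proof:* Take $K=\sqrt n$ disjoint cliques of size $K$ with unit rates, and let $\rho=(\log n)/K$. If $\rho/\rho'=o(\log n)$, then $\rho'K\to\infty$, so $\mathrm{Adv}(o,1,\rho')\to1$ for every $o$.

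Now choose the source uniformly, and poll at rate $\rho$ at any age. Two independent epidemics are disjoint unless they start in the same clique. The likelihood ratio therefore has variance at most $K^{-1}e^{\rho K/3}=n^{-1/6}$ under $Q$. Every test has power at most its size plus $o(1)$ on average over the source, and hence for some source. ∎

### B. Algorithm Comparison

The Ball Density Algorithm [1] declares an epidemic if some ball $\{u:\mathrm{dist}(v,u)<r\}$ has a fraction at least $d$ of sick answers. Distances use the edge lengths $1/\lambda_{uv}$.

*Proposition 2:* There are undirected networks with edge rates in $\{1,10\}$, a source and an age, with the following properties. Algorithm 1 has power at least $1-2\delta-o(1)$ at polling rate $n^{-1/4}$. The Ball Density Algorithm has advantage $o(1)$ for all choices of $r$ and $d$, even when every node is polled.

*Proof:* Take a unit-rate clique of $K=\lfloor n^{1/3}\rfloor$ nodes, and give each clique node $u$ a private neighbor $u'$. Join all the nodes $u'$ to a hub $z$. Attach the remaining nodes to $z$ as leaves. All edges outside the clique have rate 10.

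Start the epidemic in the clique, and let $t=K^{-2/3}$. With probability tending to one, the clique is infected by time $t/2$. Theorem 3 with $\epsilon=1$ gives the first claim.

The hub is infected by time $t$ with probability at most $K(10t)^2\to0$. We may therefore couple the two hypotheses so that, with probability tending to one, the hub and all leaves give the same answers under both. Under either hypothesis, with probability tending to one, some pair $u,u'$ both answer "sick". There are three cases.

- If $r\le0.2$, the largest density is 1 under both hypotheses.
- If $0.2<r\le0.3$, every ball is a triple $\{u,u',z\}$ or contains all leaves. Balls of the second kind have density $1/4+o(1)$. The largest density is $2/3$ or $1$, according to the answer of $z$.
- If $r>0.3$, every ball contains all leaves. Its density differs from the fraction of sick leaves by $O(K/n)=o(n^{-1/2})$. By the central limit theorem, that fraction lies this close to $d$ with probability $o(1)$, uniformly in $d$.

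In each case the two decisions agree with probability tending to one. ∎

## VII. Conclusion

For a susceptible-infected epidemic with known rates and reports of bounded likelihood ratio, one window per node captures nearly all the evidence in a snapshot. Scanning these windows matches every other test on every network, up to a factor $1+\epsilon$ in age and a logarithmic factor in polling.

Several questions remain open. The constant $C$ is large, and we do not know whether the slack in age is necessary. The guarantee weakens when false positives are rare, because $\kappa$ is then large. Finally, for outbreaks beyond the range (8), we have not determined the optimal test against a random sickness of equal size.
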